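# A Noise Floor for PPFL: Sharp Lower Bounds on Random-Effects Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Population Personalized Federated Learning (PPFL) combines shared canonical models through membership vectors, which it regularizes with a graph Laplacian. Its convergence bound contains a non-vanishing noise term, which the theory of stochastic mirror descent suggests is an artifact. We show that such a floor does occur, and that the Laplacian penalty causes it. When canonical models are mixed linearly over a connected graph, no stationary point is personalized. For heterogeneous random-intercept linear and logistic regression, with two canonical models initialized far enough apart, we compute the exact limit of the expected squared stationarity criterion under the step size $a/\sqrt T$. It is positive for every fixed batch size. On these populations, the best rate over constant steps up to $T^{-1/3}$ and a broad class of decreasing schedules is $\Theta(T^{-1/3})$. Finally, for Gaussian linear regression with $n$ observations per client, no method can reliably return a personalized point with positive memberships and squared residual $o(n^{-3/4})$. This rate is attained when the number of canonical models exceeds the dimension.

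## 1 Introduction

A population of clients rarely shares one model, but it can often be described by a few. The collaborative learning models of Lin et al. (2017) and Feng et al. (2020) write each client's model as a convex combination of $K$ canonical models. The weights form the client's membership vector, and a Laplacian penalty draws together the vectors of similar clients. Di et al. (2023) bring this design to federated learning under the name PPFL. They train it by random block coordinate descent (RBCD), with local stochastic gradient steps on the canonical models and entropic mirror steps on the memberships.

However, their guarantee does not show that the stochastic algorithm converges. After $T$ rounds with step size $1/\sqrt T$, their bound on the squared stationarity criterion is $O(T^{-1/2})$ plus a multiple of the variance of the membership gradient (their Corollary 3.1). They remove this floor only by computing that gradient on the whole local data set. It is therefore important to know whether a better analysis could remove it on the models that PPFL is meant to fit, and what rate is possible there.

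### 1.1 Related Work

Three streams of work bear on this question.

**Stochastic mirror descent.** Similar floors appear in the analyses of Dang and Lan (2015) and Ghadimi et al. (2016). Davis and Drusvyatskiy (2019) remove the need for large batches in the Euclidean case. Fatkhullin and He (2024) prove an $O(T^{-1/2})$ rate for any batch size and general mirror maps, including entropy. Their theorem assumes global smoothness and variance bounds. In PPFL both constants grow with the canonical models, so the usual justification is that the iterates stay bounded.

**Scale ambiguity and noise equilibria.** Penalizing one factor of a product can make a problem ill-posed. Gu et al. (2011) observe this for graph-regularized matrix factorization, and Cohen and Leplat (2024) prove a general statement. Our Theorem 2.1(a) is an affine version of their observation, showing that the simplex constraint does not prevent it. Rescaling symmetries also give conservation laws for gradient flow (Du et al., 2018; Kunin et al., 2021). Gradient noise breaks these laws and drives SGD to an equilibrium, as Li et al. (2020) and Ziyin et al. (2024) show, mainly in diffusion models with weight decay. We take this idea from them and prove a quantitative form for the discrete PPFL algorithm, over a horizon that grows as the step size shrinks.

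**Lower bounds.** Under global smoothness and bounded variance, the optimal squared-gradient rate is $T^{-1/2}$ (Arjevani et al., 2023). Fazla et al. (2026) prove that it degrades to $T^{-1/3}$ when the variance may grow quadratically with the distance traveled. Their bound covers all algorithms and uses high-dimensional functions that depend on the target accuracy. Our $T^{-1/3}$ bound concerns one algorithm, but holds on a fixed regression problem with as few as four parameters. Neither result implies the other.

### 1.2 Contribution

Throughout, the penalty weight $\lambda$ is positive. Our contributions are as follows.

- **No personalized stationary point.** With linear mixing and a connected graph, every stationary point gives all clients the same model. Personalized $\varepsilon$-stationarity requires canonical models of size $\Omega(\varepsilon^{-1/3})$. Moreover, the global smoothness assumption of Di et al. then holds only for affine losses.
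- **An exact floor.** On heterogeneous random-intercept populations, with $K=2$ and a sufficiently separated initialization, we find the limit of the criterion under the step size $a/\sqrt T$. For least squares with $M$ equally weighted clients, intercepts $\beta$, graph Laplacian $L$ and common variance $\sigma^2$, it is
$$\frac{\lambda\,\beta^\top L\beta}{M}\Big(1-\frac{1-e^{-x}}{x}\Big),\qquad x=\frac{\rho_1\sigma^2a^2}{M},$$
where $\rho_1$ is the probability of updating the canonical models.
- **The optimal rate of RBCD.** In the same setting, the best rate is $\Theta(T^{-1/3})$ over constant steps $\eta\le T^{-1/3}$ and over small nonincreasing schedules with $\sum_t\eta_t^{2.05}\le1$. Adding one shared parameter extends this to all constant steps.
- **A limit for all methods.** In Gaussian linear regression, the squared residual of a personalized point with positive memberships is $\Omega(n^{-3/4})$ in probability. This is tight when $K$ exceeds the dimension.

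These results do not contradict the theorems of Di et al., whose assumptions fail on these models. They show how far the conclusions can be carried over.

## 2 Population Personalized Federated Learning

### 2.1 Formulation of PPFL

There are $M$ clients with weights $p_i>0$ summing to one, and a symmetric nonnegative affinity matrix $(w_{ij})$. For scalars or vectors $x_1,\dots,x_M$, write
$$(Lx)_i=\sum_jw_{ij}(x_i-x_j),\qquad \mathcal E(x)=\tfrac12\sum_{i,j}w_{ij}\|x_i-x_j\|^2=\sum_i\langle x_i,(Lx)_i\rangle .$$
The $K\ge2$ canonical models are the columns of $\theta\in\mathbb R^{d\times K}$. Client $i$ has a membership vector $\mathbf c_i$ in the simplex and uses the model $b_i=\theta\mathbf c_i$. For differentiable losses $\ell_i$, the objective is
$$F(\theta,\mathbf c)=\sum_ip_i\ell_i(\theta\mathbf c_i)+\lambda\,\mathcal E(\mathbf c).\tag{1}$$
This *linear mixing* is the second architecture of Di et al., for any network. It also covers their first architecture when the canonical module is linear in its parameters. A shared feature extractor may be held fixed inside $\ell_i$.

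Let $\Pi=I-\mathbf 1\mathbf 1^\top/K$, and define
$$R=\|\theta\Pi\|_F,\qquad \mathcal R^2=\|\nabla_\theta F\|_F^2+\sum_i\|\Pi\nabla_{\mathbf c_i}F\|^2 .$$
Thus $R$ is the spread of the canonical models. When all memberships are positive, $\mathcal R$ is the KKT residual. We measure personalization by $\mathcal E(b)$.

### 2.2 Stationary Points of PPFL

The memberships can be contracted and the canonical models spread out without changing any prediction. The consequences are given in Theorem 2.1, which is proved in Section O1.3.

**Theorem 2.1.** *For the objective (1), the following hold.*

*(a) Every KKT point has $\mathcal E(\mathbf c)=0$. If the graph is connected, all clients then have the same model. The infimum of $F$ equals the infimum for $\lambda=0$.*

*(b) If $\mathcal E(b)\ge h>0$ and $\mathcal R\le\varepsilon$, where $0<\varepsilon\le\lambda hM^{-3/2}$, then $R\ge(\lambda h/\varepsilon)^{1/3}$.*

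*(c) If $\mathbf c_i\mapsto\nabla_{\mathbf c_i}\ell_i(\theta\mathbf c_i)$ is Lipschitz uniformly in $\theta$, then $\ell_i$ is affine.*

**Remark 2.1.** Assumption 3.1 of Di et al. implies the hypothesis of (c). For regression it can therefore be expected only on bounded sets of $\theta$. By (b), no bounded set contains personalized points with arbitrarily small residual. The growth of $\theta$ must be part of the analysis.

## 3 Algorithm for PPFL

### 3.1 Algorithm and Criterion

We study Algorithm 1 of Di et al. Fix probabilities $\rho_1,\rho_2>0$ with $\rho_1+\rho_2=1$ and a number $E\ge1$ of local steps. Round $t=0,\dots,T-1$ is one of the following.

- **A $\theta$-round**, with probability $\rho_1$. Each client takes $E$ stochastic gradient steps of size $\eta_t/E$ on $\theta$. The server averages the results with weights $p_i$.
- **A $\mathbf c$-round**, with probability $\rho_2$. Each client sets $\mathbf c_i\propto\mathbf c_i\odot\exp(-\eta_t\widehat\nabla_{\mathbf c_i}F)$, using a stochastic gradient of its loss and the exact gradient of the penalty.

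Let $\mathbf c_{i,+}^t$ be the result of the mirror step with the exact gradient, and put
$$\|G^t\|^2=\|\nabla_\theta F(\theta^t,\mathbf c^t)\|^2+\sum_i\eta_t^{-2}\|\mathbf c_i^t-\mathbf c_{i,+}^t\|_1^2 .$$
Di et al. take the $\ell_1$ norm of the concatenated vector, which gives a value between this one and $M$ times it. With $S=\sum_{t<T}\eta_t$, the output is iterate $t$ with probability $\eta_t/S$, and $\bar G$ is its criterion. For constant steps this is their output rule.

### 3.2 Convergence Analysis

We consider the simplest mixed-effects population.

**Assumption 3.1 (Random intercepts).** Let $K=2$ and $d=1$. The loss on a response $y$ is $\psi(b)-yb$, where $\psi\in C^3$ and $0<\psi''\le1$. At every step, client $i$ draws a fresh bounded response with mean $\psi'(\beta_i)$ and variance $\sigma_i^2>0$. The population is heterogeneous: $H:=\mathcal E(\beta)>0$.

**Assumption 3.2 (Initialization).** All memberships start at $(\frac12,\frac12)$, and $\theta^0=(v_0/2,-v_0/2)$.

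Assumption 3.1 includes least squares, with $\psi(b)=b^2/2$, and logistic regression, with $\psi(b)=\log(1+e^b)$. Responses may be sampled from finite local data sets. A batch of size $B$ replaces $\sigma_i^2$ by $\sigma_i^2/B$.

We call a schedule *$\eta_*$-admissible* if it is positive and nonincreasing, $\eta_0\le\eta_*$, and $\sum_{t<T}\eta_t^{2.05}\le1$. Define
$$\Sigma=\sum_ip_i^2\sigma_i^2,\quad \Sigma'=\sum_ip_i^3\psi''(\beta_i)\sigma_i^2,\quad \alpha=\rho_1\Sigma,\quad \kappa=32\rho_1\lambda H,\quad \Gamma=\lambda H\frac{\Sigma'}{\Sigma}.$$
The algorithm is governed by the scalar recursion
$$q_0=v_0^4,\qquad q_{t+1}=(1-\alpha\eta_t^2)\,q_t+\kappa\eta_t .\tag{2}$$
Summing (2) gives two expressions for the quantity that will determine the criterion:
$$\Phi_T:=\frac{\Sigma'}{32\,S}\sum_{t<T}\eta_t^2q_t=\Gamma\Big(1-\frac{q_T-q_0}{\kappa S}\Big).\tag{3}$$
Our main result is Theorem 3.1, which is proved in Section O1.1.

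**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, there is $v_*$ with the following property. For every $v_0\ge v_*$ and $\delta\in(0,1)$, there are $\eta_*>0$ and $A<\infty$ such that, for every $T$ and every $\eta_*$-admissible schedule:*

*(a) With probability at least $1-\exp(-\eta_0^{-1/100})$, for all $t\le T$,*
$$\big|(\theta_1^t-\theta_2^t)^4-q_t\big|\le q_t^{7/8},\qquad \max_i\big\|\mathbf c_i^t-(\tfrac12,\tfrac12)\big\|_1\le Aq_t^{-3/16}.$$

*(b) $\mathbb E\|\bar G\|^2\ge(1-\delta)\Phi_T-A/S$.*

*(c) If $T\le\eta_0^{-3}$, then $\mathbb E\|\bar G\|^2\le(1+\delta)\Phi_T+A/S$.*

The two terms of (2) have different sources. The penalty pushes the canonical models apart, and the noise in the memberships pulls them together. They balance at $q=\kappa/(\alpha\eta)$. The squared criterion is about $\Sigma'\eta q/32$, so at balance both the step size and the overall noise level cancel, leaving $\Gamma$. The next two corollaries are proved in Section O1.2.

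**Corollary 3.1.** *In the setting of Theorem 3.1, fix $a>0$ and put $x=\alpha a^2$. If $\eta_t=a/\sqrt T$, then*
$$\lim_{T\to\infty}\mathbb E\|\bar G\|^2=\Gamma\Big(1-\frac{1-e^{-x}}{x}\Big)>0 .$$
*If $\eta_t=a/\sqrt{t+t_0}$ and $t_0$ is large enough, then $\liminf_{T\to\infty}\mathbb E\|\bar G\|^2\ge(1-\delta)\,\Gamma\,\dfrac{2x}{1+2x}$.*

**Remark 3.1.** Take least squares with two clients whose responses are uniform on $\{0,2\}$ and $\{-2,0\}$. Let $p_i=\rho_1=\frac12$ and $w_{12}=a=1$. The limit is $2\lambda(4e^{-1/4}-3)\approx0.23\lambda$, for every $v_0\ge v_*$ and every $E$. In general, for a large batch size $B$ the limit is of order $1/B$. This matches the linear dependence on the variance in the bound of Di et al.

Smaller steps restore convergence, but not the rate $T^{-1/2}$.

**Corollary 3.2.** *In the setting of Theorem 3.1 with $\delta=\frac12$, there is $\gamma>0$ such that, for all large $T$,*
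$$\mathbb E\|\bar G\|^2\ge\gamma T^{-1/3}$$
*for every $\eta_*$-admissible schedule and every constant step $\eta\le T^{-1/3}$. The step $\eta=T^{-2/3}$ attains $O(T^{-1/3})$.*

*Suppose in addition that each sample loss contains a term $\frac12(\theta_{\rm com}-y')^2$. Here the shared scalar $\theta_{\rm com}$ starts at zero and is updated in $\theta$-rounds, and the $y'$ are independent random signs. Then both conclusions persist, and the lower bound holds for every constant step $\eta>0$.*

## 4 Sample Complexity of PPFL

We now allow any algorithm, dimension and number of canonical models. Let the $\beta_i\sim\mathcal N(0,I_d)$ be independent. Client $i$ has $n$ independent observations $(x,y)$, with $x\sim\mathcal N(0,I_d)$ and $y=x^\top\beta_i+\mathcal N(0,\sigma^2)$. Up to a constant, its population loss is $\ell_i(b)=\frac12\|b-\beta_i\|^2$. A *method* is any randomized map from the pooled data to a feasible point $(\theta,\mathbf c)$. Theorem 4.1 is proved in Section O1.4.

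**Theorem 4.1.** *(a) For every method, every $h>0$ and every $0<\varepsilon\le\lambda hM^{-3/2}$,*
$$\mathbb P\big(\mathcal E(b)\ge h,\ \mathcal R\le\varepsilon\big)\le\frac{\sqrt{K(1+nd/\sigma^2)}}{p_1(\lambda h)^{1/3}}\;\varepsilon^{4/3}.$$

*(b) If $K\ge d+1$, some method with positive memberships satisfies $b_i\to\beta_i$ in probability and $\mathcal R^2=O_{\mathbb P}(n^{-3/4})$ as $n\to\infty$.*

**Remark 4.1.** Personalized $\varepsilon$-stationarity thus needs order $\varepsilon^{-8/3}$ observations per client, although the model is parametric. The condition $\mathcal E(b)\ge h$ is necessary. Uniform memberships, with every canonical model equal to a pooled estimate of $\sum_ip_i\beta_i$, give $\mathcal R^2=O_{\mathbb P}(1/n)$.

## 5 Conclusion

Under linear mixing, the Laplacian penalty of PPFL leaves the optimal value unchanged but removes every personalized stationary point on a connected graph. On random-intercept populations, the resulting drift produces an explicit noise floor at the standard step size and limits RBCD to the rate $T^{-1/3}$ over the schedules considered. In Gaussian regression, it limits every method that returns a personalized point with positive memberships.

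Several limitations remain. The trajectory analysis needs $K=2$, scalar canonical models and a sufficiently separated initialization. It concerns the randomized output rule, and does not cover arbitrary schedules or the variant with exact membership gradients. Mixing nonlinear outputs is also not covered. Finally, the floor is proportional to $\lambda$ and the results are asymptotic, so they are consistent with the experiments of Di et al., which use $\lambda\le10^{-4}$.

## References

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199.

Cohen, J. E., and Leplat, V. (2024). Efficient algorithms for regularized nonnegative scale-invariant low-rank approximation models. arXiv:2403.18517.

Dang, C. D., and Lan, G. (2015). Stochastic block mirror descent methods for nonsmooth and stochastic optimization. *SIAM Journal on Optimization* 25(2).

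Davis, D., and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization* 29(1).

Di, H., Yang, Y., Ye, H., and Chang, X. (2023). PPFL: A personalized federated learning framework for heterogeneous population. arXiv:2310.14337. *INFORMS Journal on Computing*, doi:10.1287/ijoc.2023.0376.

Du, S. S., Hu, W., and Lee, J. D. (2018). Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*.

Fatkhullin, I., and He, N. (2024). Taming nonconvex stochastic mirror descent with general Bregman divergence. *AISTATS*.

Fazla, A., Kaya, E. C., Upadhyay, A., and Hashemi, A. (2026). Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620.

Feng, J., Zhu, X., Wang, F., Huang, S., and Chen, C. (2020). A learning framework for personalized random utility maximization (RUM) modeling of user behavior. *IEEE Transactions on Automation Science and Engineering* 19(1).

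Ghadimi, S., Lan, G., and Zhang, H. (2016). Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming* 155.

Gu, Q., Ding, C., and Han, J. (2011). On trivial solution and scale transfer problems in graph regularized NMF. *IJCAI*.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14(3).

Kunin, D., Sagastuy-Brena, J., Ganguli, S., Yamins, D., and Tanaka, H. (2021). Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. *ICLR*.

Li, Z., Lyu, K., and Arora, S. (2020). Reconciling modern deep learning with traditional optimization analyses: The intrinsic learning rate. *NeurIPS*.

Lin, Y., Liu, K., Byon, E., Qian, X., Liu, S., and Huang, S. (2017). A collaborative learning framework for estimating many individualized regression models in a heterogeneous population. *IEEE Transactions on Reliability* 67(1).

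Ziyin, L., Wang, M., Li, H., and Wu, L. (2024). Parameter symmetry and noise equilibrium of stochastic gradient descent. *NeurIPS*.

## O1 Proof of Theorems

### O1.1 Proof of Theorem 3.1

We first record estimates for the recursion (2). We then show that the iterates follow it with high probability. Finally, we recover the criterion from the expected change of $F$ in each round.

**Notation.** Put $m=(\theta_1+\theta_2)/2$, $v=\theta_1-\theta_2$, $\mathbf c_i=(\frac12+u_i,\frac12-u_i)$ and $z_i=\log(c_{i1}/c_{i2})$. Then $u_i=\frac12\tanh(z_i/2)$, with first derivative $\omega_i=\frac14-u_i^2$ and second derivative $-2u_i\omega_i$. Also $b_i=m+vu_i$ and $\mathcal E(\mathbf c)=2\mathcal E(u)$. Define
$$r_i=b_i-\beta_i,\qquad e_i=\psi'(b_i)-\psi'(\beta_i),\qquad g_i=\frac{\partial F}{\partial u_i}=p_ive_i+4\lambda(Lu)_i .$$
Since $\sum_i(Lu)_i=0$ and $Lb=vLu$,
$$\sum_ig_i=v\sum_ip_ie_i,\qquad \sum_iu_ig_i=v\sum_ip_iu_ie_i+\frac{4\lambda\,\mathcal E(b)}{v^2}.\tag{O1}$$

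We write $\Delta$ for the change in one round and $\mathbb E_t$ for expectation given the past, and we omit the index $t$ when it is clear. Let $\hat e_i$ be the average of the $E$ values of $\psi'(\cdot)-y$ used in client $i$'s local steps. The two kinds of rounds are
$$\Delta m=-\frac\eta2\sum_ip_i\hat e_i,\qquad \Delta v=-2\eta\sum_ip_iu_i\hat e_i\qquad(\theta\text{-round}),\tag{O2}$$
$$\Delta z_i=-\eta\hat g_i,\qquad \hat g_i=g_i-p_iv\xi_i\qquad(\mathbf c\text{-round}),\tag{O3}$$
where $\xi_i$ is bounded and centered, with variance $\sigma_i^2$.

In this subsection, $C$, $\gamma>0$ and the constants in $O(\cdot)$ depend only on the population, the graph, $\lambda$, $\rho_1$ and $E$. They do not depend on $v_0$, $T$ or the schedule. We first take $v_*\ge4$ large, and then $\eta_*\le1$ small in terms of $v_0$ and $\delta$. Put $V_t=q_t^{1/4}$ and $\pi_{k,t}=\prod_{k<j<t}(1-\alpha\eta_j^2)$.

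**Lemma O1.** *For $t<T$ we have $\eta_tq_t\le\kappa/\alpha$ and $q_t\le q_{t+1}\le q_t+\kappa\eta_t\le2q_t$. Moreover, for $t\le T$,*
$$\sum_{k<T}\eta_kV_k^{-21/5}\le C,\qquad \sum_{k<T}\eta_k^2V_k^{-1/4}\le C\eta_0^{1/80},\qquad \sum_{k<t}\pi_{k,t}\eta_kV_k^{-3/4}\le CV_t^{13/4}.\tag{O4}$$

*Proof.* Take $\eta_*$ so small that $\eta_0q_0\le\kappa/\alpha$, $\alpha\eta_0^2\le1$ and $\kappa\eta_0\le1$. If $q_t\le\kappa/(\alpha\eta_t)$, then (2) gives $q_{t+1}\le\kappa/(\alpha\eta_t)$. Since the steps are nonincreasing, the first claim follows by induction. The second follows from $\Delta q=\eta(\kappa-\alpha\eta q)$.

In the first sum, the terms with $\eta q\le\kappa/(2\alpha)$ have $\eta\le2\Delta q/\kappa$. They total at most $C\int_1^\infty q^{-21/20}\,dq$. Each other term is at most $C\eta_k^{2.05}$, so admissibility bounds their total. The second sum follows from the first, since $\eta_k\le C\eta_0^{1/80}V_k^{-79/20}$.

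For the third, put $s=13/16$. Concavity gives $q_{k+1}^s-q_k^s\ge\frac s2q_k^{s-1}\Delta q$, and hence
$$q_{k+1}^s-(1-\alpha\eta_k^2)q_k^s\ge\tfrac{s\kappa}2\,\eta_kq_k^{s-1}.$$
Multiply by $\pi_{k,t}$ and sum over $k<t$. $\square$

We use $\eta V^4=O(1)$ freely from now on.

**Lemma O2.** *Let $\zeta_k$ be martingale differences with $|\zeta_k|\le C\eta_kV_k^s$, where $s\ge0$. With probability at least $1-2\exp(-\gamma\eta_0^{-1/80})$, for all $t\le T$, both $|\sum_{k<t}\zeta_k|$ and $|\sum_{k<t}\pi_{k,t}\zeta_k|$ are at most $\frac14V_t^{s+1/4}$.*

*Proof.* The increments $\zeta_k/V_k^{s+1/4}$ have deterministic bounds whose squares sum to $O(\eta_0^{1/80})$, by (O4). By the maximal Azuma–Hoeffding inequality, all their partial sums lie in $[-\frac18,\frac18]$ with the stated probability. Now sum by parts, using that $V_k$ and $\pi_{k,t}\le1$ are nondecreasing in $k$. $\square$

**Good times.** Put $\beta_*=\max_i|\beta_i|$, and define
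$$\mu=\tfrac{3}{128}\rho_2\min_ip_i\min_{|b|\le2\beta_*+2}\psi''(b),\qquad \chi_t=\beta_*\prod_{k<t}(1-\mu\eta_kv_0^2),\qquad \varrho_t=\chi_t+V_t^{-3/4}.$$
For small $\eta_*$ we have $\chi_t\ge0$, and telescoping gives $\sum_t\eta_t\chi_t\le\beta_*/(\mu v_0^2)=O(1)$. Call time $t$ *good* if
$$\text{(i) } \max_i|r_i|\le\chi+2V^{-3/4},\qquad \text{(ii) } v>0,\ |v^4-q|\le V^{7/2},\qquad \text{(iii) } |m|\le V^{1/4}.$$
Time $0$ is good. Let $\tau$ be the first time that is not, with $\tau=\infty$ if all $t\le T$ are good.

At a good time, $V/2\le v\le2V$ and $|b_i|\le2\beta_*+2$. Therefore
$$u_i,\ z_i=O(V^{-3/4}),\quad (Lu)_i=O(V^{-1}),\quad e_i=O(\varrho),\quad g_i=O(V\varrho),\quad \hat g_i=O(V).\tag{O5}$$
For large $v_*$ this gives $|u_i|\le\frac14$, so $\omega_i\ge\frac3{16}$. Local steps move $b_i$ by $O(\eta)$. Hence $\hat e_i=O(1)$, and its conditional mean is $e_i+O(\eta)$.

In a $\mathbf c$-round, $\Delta z_i=O(V^{-3})$, so $u_i$ remains $O(V^{-3/4})$ along the step. Taylor's formula then gives
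$$\Delta u_i=-\eta\omega_i\hat g_i+O(\eta^2V^{5/4}).\tag{O6}$$
In particular, at time $\tau$ we still have $v\asymp V$, $z_i=O(V^{-3/4})$ and $b_i=O(1)$.

**Lemma O3.** $\mathbb P(\tau\le T)\le\exp(-\eta_0^{-1/100})$.

*Proof.* We bound the probability that each condition fails at $\tau$. All one-round estimates are for $t<\tau\wedge T$, and martingale differences are set to zero afterwards.

*Condition (i).* We use an exponential drift argument in the manner of Hajek (1982). By (O2), (O5) and (O6),
$$|\Delta r_i|\le C\eta V^2,\qquad \mathbb E_t\Delta r_i=-\rho_2\eta p_i\omega_iv^2e_i+O(\eta).$$
By the choice of $\mu$, it follows that $\operatorname{sign}(r_i)\,\mathbb E_t\Delta r_i\le-2\mu\eta V^2|r_i|+C\eta$.

Fix $i$ and a sign, and let $Y=V^{3/4}(\pm r_i-\chi)-1$. Then $Y_0<0$, and (i) fails only if some such $Y$ exceeds $1$. We have $0\le-\Delta\chi\le\mu\eta V^2\chi$ and $\Delta(V^{3/4})=O(\eta V^{-13/4})$. So, for large $v_*$,
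$$|\Delta Y|\le C\eta V^{11/4},\qquad \mathbb E_t\Delta Y\le-\mu\eta V^2\quad\text{when }Y\ge0 .$$
Let $\nu_j=\gamma\eta_j^{-1/8}$ with $\gamma$ small. For $t\ge j$ we have $\eta_tV_t^{7/2}\le C\eta_j^{1/8}$, so $\nu_j|\Delta Y|\le1$. When $Y_t\ge0$, this gives
$$\mathbb E_te^{\nu_j\Delta Y}\le1-\nu_j\eta V^2\big(\mu-C\nu_j\eta V^{7/2}\big)\le1 .$$

An excursion that starts with $Y_j<0\le Y_{j+1}$ has $Y_{j+1}\le\frac12$. Apply the maximal inequality for nonnegative supermartingales to $e^{\nu_jY}$, stopped when $Y$ becomes negative or at $\tau\wedge T$. The excursion exceeds $1$ with probability at most $e^{-\nu_j/2}$. Summing over starting times,
$$\sum_je^{-\nu_j/2}\le Ce^{-\nu_0/4}\sum_j\eta_j^{2.05}\le Ce^{-\nu_0/4}.$$
A union bound over clients and signs completes this step.

*Condition (ii).* Define
$$\Psi=v^2-\frac{4\rho_1}{\rho_2}\sum_i\log\cosh(z_i/2)=v^2+O(V^{-3/2}).$$
The first two derivatives of $\log\cosh(z_i/2)$ are $u_i$ and $\omega_i$, and the third is bounded. By (O2) and (O3), $|\Delta\Psi|\le C\eta V^{1/4}$ and
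$$\mathbb E_t\Delta\Psi=4\rho_1\eta\Big(\sum_iu_ig_i-v\sum_ip_iu_ie_i\Big)-2\rho_1\eta^2\sum_i\omega_i\big(g_i^2+p_i^2v^2\sigma_i^2\big)+O(\eta^2V^{1/4}).$$
Now use (O1), (O5), $\mathcal E(b)=H+O(\varrho)$ and $\omega_i=\frac14+O(V^{-3/2})$. We obtain
$$\mathbb E_t\Delta\Psi=\frac{\kappa\eta}{2v^2}-\frac{\alpha\eta^2v^2}{2}+O(\eta\varrho V^{-2}).$$
Consequently $Q=\Psi^2$ satisfies
$$Q_{t+1}=(1-\alpha\eta_t^2)Q_t+\kappa\eta_t+O(\eta_t\varrho_t)+\zeta_t,$$
where the $\zeta_t$ are martingale differences of size $O(\eta_tV_t^{9/4})$.

Subtract (2), and note that $Q_0=q_0$. By (O4) and Lemma O2, outside that lemma's exceptional event,
$$|Q_t-q_t|\le C\sum_{k<t}\pi_{k,t}\eta_k\varrho_k+\tfrac14V_t^{5/2}\le CV_t^{13/4}\qquad(t\le\tau\wedge T).$$
Since $Q=v^4+O(V^{1/2})$, condition (ii) holds at $\tau$ for large $v_*$.

*Condition (iii).* Define
$$\Xi=m-\frac{\rho_1}{2\rho_2v}\sum_iz_i=m+O(V^{-7/4}),\qquad \Xi_0=0 .$$
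By (O1) and (O3), a $\mathbf c$-round changes $\Xi$ by $\frac{\rho_1\eta}{2\rho_2}\sum_ip_i(e_i-\xi_i)$. In expectation, this cancels the change of $m$ in a $\theta$-round up to $O(\eta^2)$. In a $\theta$-round, the conditional mean of $\Delta(1/v)$ is $O(\eta V^{-11/4}\varrho+\eta^2)$. Hence
$$|\Delta\Xi|\le C\eta,\qquad \mathbb E_t\Delta\Xi=O(\eta^2+\eta V^{-7/2}\varrho).$$
By (O4) and Lemma O2 with $s=0$, outside that lemma's exceptional event,
$$|m_t|\le C+\big(C\eta_0^{1/80}+\tfrac14\big)V_t^{1/4}\le V_t^{1/4}\qquad(t\le\tau\wedge T).$$

For small $\eta_*$, the three exceptional probabilities total at most $\exp(-\eta_0^{-1/100})$. $\square$

**Lemma O4.** *Let $\mathcal D=\rho_1\|\nabla_\theta F\|^2+\rho_2\sum_i\omega_ig_i^2$. At a good time $t<T$,*
$$\mathbb E_t\Delta F=-\eta\mathcal D+\frac{\rho_2\Sigma'}{32}\eta^2q+O(\eta\chi+\eta^2V^{7/2}),\tag{O7}$$
$$\big|\rho_2\|G^t\|^2-\mathcal D\big|\le CV^{-3/2}\mathcal D+CV^{-6}.\tag{O8}$$

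*Proof.* The Hessian of $F$ in $\theta$ has norm at most one. So a $\theta$-round changes $F$ by $-\eta\|\nabla_\theta F\|^2+O(\eta^2)$ in expectation. In a $\mathbf c$-round,
$$\Delta F=\sum_ig_i\Delta u_i+\frac{v^2}2\sum_ip_i\big(\psi''(\beta_i)+O(\varrho)\big)(\Delta u_i)^2+2\lambda\,\mathcal E(\Delta u).$$
By (O5) and (O6), the first sum has mean $-\eta\sum_i\omega_ig_i^2+O(\eta^2V^{9/4}\varrho)$. The mean of $(\Delta u_i)^2$ is $\eta^2p_i^2\sigma_i^2v^2/16+O(\eta^2V^2\varrho)$. The last term is $O(\eta^2V^2)$. Thus the expected change in a $\mathbf c$-round is
$$-\eta\sum_i\omega_ig_i^2+\frac{\Sigma'}{32}\eta^2v^4+O(\eta^2V^4\varrho).$$
Together with condition (ii), this gives (O7).

By the mean value theorem, client $i$ contributes $4\tilde\omega_i^2g_i^2$ to $\|G^t\|^2$, where $\tilde\omega_i=\frac14+O(V^{-3/2})$. This equals $\omega_ig_i^2(1+O(V^{-3/2}))$. By (O1),
$$\|\nabla_\theta F\|^2=\tfrac12\Big(\sum_ip_ie_i\Big)^2+2\Big(\sum_ip_iu_ie_i\Big)^2\le CV^{-2}\sum_ig_i^2+CV^{-6}.$$
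These two facts give (O8). $\square$

*Proof of Theorem 3.1.* Part (a) follows from Lemma O3 and (O5).

Since $F=O(1)$ up to and including time $\tau$, summing (O7) gives, for every $n\le T$,
$$\mathbb E\sum_{t<n\wedge\tau}\eta_t\mathcal D_t=\frac{\rho_2\Sigma'}{32}\sum_{t<n}\mathbb P(\tau>t)\,\eta_t^2q_t+O\Big(1+\sum_{t<n}\eta_t^2V_t^{7/2}\Big).\tag{O9}$$
Fix a large $N$. Let $n$ be the first time with $V_n\ge N$, or $n=T$ if there is none. By (O4), $\sum_{t<n}\eta_t^2q_t\le CN^{17/4}\eta_0^{1/80}\le1$ for small $\eta_*$. By (O9) and (O8), the rounds before $n$ therefore contribute $O(1)$ to the expected stopped sums of $\eta_t\mathcal D_t$ and of $\eta_t\|G^t\|^2$.

In later rounds, $V_t^{7/2}\le N^{-1/2}q_t$ and $V_t^{-3/2}\le N^{-3/2}$. Also $\sum_t\eta_tV_t^{-6}=O(1)$. Combining (O8), (O9) at time $T$, and (3), we get
$$\mathbb E\sum_{t<T\wedge\tau}\eta_t\|G^t\|^2=\Big(1+O\big(N^{-1/2}+\mathbb P(\tau\le T)\big)\Big)S\,\Phi_T+O(1).$$
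Choose $N$ large and then $\eta_*$ small. The omitted rounds contribute nonnegative terms, so (b) follows.

For (c), we bound the omitted rounds. A local step is a gradient step of size at most one on a convex $1$-smooth function, so it is nonexpansive. It moves the origin by $O(\eta/E)$. Hence $\|\theta^t\|\le v_0+CT$ on every sample path. Client $i$ contributes at most $g_i^2/4$ to the criterion, so $\|G^t\|^2\le C(v_0+T)^4$. The omitted rounds thus contribute at most $CT(v_0+T)^4\exp(-\eta_0^{-1/100})$. This is at most one when $T\le\eta_0^{-3}$ and $\eta_*$ is small. $\square$

### O1.2 Proof of Corollaries 3.1 and 3.2

Constants may now depend on $v_0$.

*Proof of Corollary 3.1.* For a constant step, (2) gives
$$q_T=q_0(1-\alpha\eta^2)^T+\frac{\kappa}{\alpha\eta}\big(1-(1-\alpha\eta^2)^T\big).\tag{O10}$$
If $\eta=a/\sqrt T$, then $(q_T-q_0)/(\kappa S)\to(1-e^{-x})/x$ and $S\to\infty$. For every $\delta$, the schedule is eventually admissible and satisfies $T\le\eta^{-3}$. Parts (b) and (c) of Theorem 3.1 give the limit.

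The schedule $a/\sqrt{t+t_0}$ is admissible for all $T$ once $t_0$ is large. The sequence $y_t=q_t/\sqrt{t+t_0}$ is bounded by Lemma O1, and
$$y_{t+1}-y_t=\frac{\kappa a-(x+\frac12)y_t}{t+t_0}+O\big((t+t_0)^{-2}\big).$$
Hence $y_t\to\kappa a/(x+\frac12)$. Since $S\sim2a\sqrt T$, we get $\Phi_T\to2x\Gamma/(1+2x)$, and part (b) applies. $\square$

*Proof of Corollary 3.2.* Put $D=S\,\mathbb E\|\bar G\|^2$ and $J=\sum_{t<T}\eta_t^2q_t$.

Since $H>0$, some $\beta_i$ is nonzero, so some $g_i$ is nonzero at time zero. On a small neighborhood of the initial state, the criterion is therefore bounded below uniformly in $\eta\le1$. In that neighborhood, each round moves $(\theta,z)$ by $O(\eta_t)$. Hence $D\ge\gamma\min(S,1)$. This proves the lower bound when $S$ is at most any fixed constant.

For larger $S$, combining this with Theorem 3.1(b) gives $D\ge\gamma(1+J)$. If $q_T\le\kappa S/2$, then (3) gives $J\ge\gamma S$, so $D/S\ge\gamma$. Otherwise, Lemma O1 and the Cauchy–Schwarz inequality give
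$$(\kappa S/2)^{3/2}-q_0^{3/2}\le\tfrac32\sum_{t<T}\sqrt{2q_t}\,\kappa\eta_t\le3\kappa\sqrt{TJ}.$$
So $J\ge\gamma S^3/T$, and $D/S\ge\gamma(1/S+S^2/T)\ge\gamma T^{-1/3}$.

Now let $\eta\le T^{-1/3}$ be constant, with $T$ large. If $T\le\eta^{-2}$, the schedule is admissible. Otherwise, apply Theorem 3.1(b) to the first $n=\lfloor\eta^{-2}\rfloor$ rounds. By (O10), their average criterion is at least a positive constant. Hence $\mathbb E\|\bar G\|^2\ge\gamma n/T\ge\gamma T^{-1/3}$.

For $\eta=T^{-2/3}$, we have $\Phi_T\le C\eta(q_0+\kappa\eta T)=O(T^{-1/3})$ and $1/S=T^{-1/3}$. Part (c) gives the upper bound.

Finally, the shared parameter does not affect the other variables, and it adds $\theta_{\rm com}^2$ to the criterion. For a constant step, $s_t=\mathbb E(\theta^t_{\rm com})^2$ satisfies
$$s_{t+1}=\big(\rho_2+\rho_1(1-\eta/E)^{2E}\big)s_t+\rho_1\Big(\sum_ip_i^2\Big)\frac{\eta^2}{E^2}\sum_{k<E}(1-\eta/E)^{2k}.$$
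For $\eta\le\frac12$, this gives $s_t\le C\eta$ for all $t$, and $s_t\ge\gamma\eta$ for $t\ge1/\eta$. For $\eta>\frac12$, it gives $s_t\ge\gamma\eta$ for $t\ge1$. So the upper bound is preserved, and every $\eta>T^{-1/3}$ has $\mathbb E\|\bar G\|^2\ge\gamma T^{-1/3}$. $\square$

### O1.3 Proof of Theorem 2.1

Let $\bar{\mathbf c}=\mathbf 1/K$. For $s\in(0,1]$, define
$$\mathbf c_i(s)=\bar{\mathbf c}+s\,\Pi\mathbf c_i,\qquad \theta(s)=\theta\bar{\mathbf c}\mathbf 1^\top+s^{-1}\theta\Pi .$$
This point is feasible, has the same models $b_i$, and has penalty $\lambda s^2\mathcal E(\mathbf c)$. Letting $s\to0$ proves the claim about the infimum. Differentiating at $s=1$ gives
$$2\lambda\,\mathcal E(\mathbf c)=\sum_i\langle\nabla_{\mathbf c_i}F,\mathbf c_i-\bar{\mathbf c}\rangle-\langle\nabla_\theta F,\theta\Pi\rangle .\tag{O11}$$
At a KKT point, each term of the sum is nonpositive and $\nabla_\theta F=0$. This proves (a).

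For (b), the Cauchy–Schwarz inequality in (O11) gives $2\lambda\mathcal E(\mathbf c)\le\mathcal R\sqrt{M+R^2}$. Since $b_i-b_j=\theta\Pi(\mathbf c_i-\mathbf c_j)$, we also have $\mathcal E(b)\le R^2\mathcal E(\mathbf c)$. Hence
$$2\lambda h\le\varepsilon R^2\sqrt{M+R^2}.$$
The bound on $\varepsilon$ rules out $R^2<M$. Therefore $2\lambda h\le\sqrt2\,\varepsilon R^3$.

For (c), fix $b,x\in\mathbb R^d$ and $N\ge1$. Take $\theta_1=b+Nx$ and $\theta_2=b-Nx$, with
$$\mathbf c=(\tfrac12,\tfrac12,0,\dots),\qquad \mathbf c'=\mathbf c+\tfrac1{2N}(1,-1,0,\dots).$$
Then $\theta\mathbf c=b$ and $\theta\mathbf c'=b+x$. Consider the difference of the membership gradients at these two points. Its first coordinate minus its second is
$$2N\langle x,\nabla\ell_i(b+x)-\nabla\ell_i(b)\rangle .$$
By hypothesis this is $O(1/N)$, so the inner product is zero for all $b$ and $x$. Integrating along segments gives $\ell_i(b+x)=\ell_i(b)+\langle\nabla\ell_i(b),x\rangle$. $\square$

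### O1.4 Proof of Theorem 4.1

For (a), condition on the data and on the method's randomness. This fixes $(\theta,\mathbf c)$. The posterior of $\beta_1$ is Gaussian with covariance $(I+X^\top X/\sigma^2)^{-1}$, where $X$ is the design matrix of client 1.

By Theorem 2.1(b), the event is impossible unless $R\ge(\lambda h/\varepsilon)^{1/3}$, so assume this. Let $s\ge R/\sqrt K$ be the largest singular value of $\theta\Pi$, with unit left and right singular vectors $a$ and $a'$. Since $\Pi a'=a'$, the inequality $\mathcal R\le\varepsilon$ implies
$$\big|p_1s\langle a,b_1-\beta_1\rangle+2\lambda\langle a',(L\mathbf c)_1\rangle\big|\le\varepsilon .$$
Thus $\langle a,\beta_1\rangle$ must lie in a fixed interval of length $2\varepsilon/(p_1s)$. Its posterior variance is at least $(1+\|X\|_F^2/\sigma^2)^{-1}$. The conditional probability is therefore at most
$$\frac{\varepsilon\sqrt K}{p_1R}\sqrt{1+\|X\|_F^2/\sigma^2}.$$
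Insert the lower bound on $R$, and apply Jensen's inequality with $\mathbb E\|X\|_F^2=nd$.

For (b), let $\hat\beta_i$ be the average of $yx$ over client $i$'s data, so that $\hat\beta_i-\beta_i=O_{\mathbb P}(n^{-1/2})$. Put $N=n^{1/8}$, and solve the positive definite linear system
$$p_i(b_i-\hat\beta_i)+2\lambda N^{-2}(Lb)_i=0\qquad(i=1,\dots,M).$$
Then $b_i\to\beta_i$ in probability.

Since $K\ge d+1$, there is $U\in\mathbb R^{d\times K}$ with $UU^\top=I$ and $U\mathbf 1=0$. Output $\theta=NU$ and $\mathbf c_i=\bar{\mathbf c}+U^\top b_i/N$. These memberships are positive with probability tending to one, and otherwise we output uniform memberships. On the first event $\theta\mathbf c_i=b_i$, and direct substitution gives
$$\Pi\nabla_{\mathbf c_i}F=Np_iU^\top(\hat\beta_i-\beta_i),\qquad \nabla_\theta F=\sum_ip_i(\hat\beta_i-\beta_i)\mathbf c_i^\top-\frac{2\lambda}{N^3}\sum_i(Lb)_ib_i^\top U .$$
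Hence $\mathcal R=O_{\mathbb P}(Nn^{-1/2}+N^{-3})=O_{\mathbb P}(n^{-3/8})$. $\square$
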